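# From Bundles to Single Products: Optimal Sandwich Bounds for Complementary Influence Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Comparative Independent Cascade (Com-IC) model describes products that help one another spread through a social network. With $m$ products it has $m2^{m-1}$ adoption parameters, and its influence spread is generally not submodular. We ask how contagious a product becomes when it is seeded together with its complements, measured against a single product spreading alone. Two explicit numbers $t\le s$ answer this question for every $m$. For almost all parameters and on every network, the spread is at least that of a single product with adoption probability $t$, and at most a constant times that of a single product with adoption probability $s$. Improving either number costs a factor $n/\operatorname{polylog} n$ on some $n$-node network.

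Consequently, the worst-case gain from a bundle is either a constant or nearly $n$. For two products we find the exact constant, which does not depend on how strongly the complement helps. For almost all parameters, choosing seeds for a bundle admits a constant-factor approximation when the gain is bounded, and is otherwise NP-hard to approximate within $n^{1-\epsilon}$.

## 1 Introduction

A viral marketing campaign gives a product to a few users and relies on word of mouth to reach the rest [2]. Many products are sold alongside complements, whose adoption makes them more attractive. Lu, Chen and Lakshmanan [1] introduced the Com-IC model for this situation. Edges carry awareness, and a table of *Global Adoption Probabilities* (GAPs) governs which products an informed user adopts. Since the resulting spread is rarely submodular, they proposed *Sandwich Approximation*, which works with submodular bounds from above and below. They left open how to find close bounds and how to analyze more than two products.

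Consider a console maker that gives its seed users a console, a headset and several games. The console becomes more contagious, but by how much? The extras might die out near the seeds. They might also sustain one another, and a user may hear of each from a different friend. The obvious upper bound pretends that everyone has heard of every product, and it can be very wasteful.

We determine the best comparison with a single product. Let $A$ be the product of interest. For a user informed of exactly the set $U$ of products, let $\rho(U)$ be the probability of adopting all of $U$, and $\pi(i,U)$ the probability of adopting $i$. The best lower and upper adoption probabilities are

$$
t=\max_{U\ni A}\rho(U),\qquad s=\max_{U\ni A}\ \min_{i\in U}\pi(i,U). \tag{1}
$$

In the least favorable network, a group of products must be adopted jointly at each step. In the most favorable one, the group spreads as well as its weakest member, and no network does better.

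Our results are the following.

- We prove the sandwich given by (1) for any number of products, and show that both numbers are optimal (§5.1, §5.2).
- We characterize, for almost all GAP tables, when a bundle has bounded gain. We compute the gain exactly for two products. For many weak complements we determine it up to a logarithmic factor (§5.3).
- We show that the same condition separates constant-factor approximability of bundle seeding from $n^{1-\epsilon}$-hardness (§6).

The sandwich is proved in the body. Network constructions and the remaining proofs are in the appendix.

## 2 Background & Related Work

For a single product in a triggering model [2], the spread is monotone and submodular. The TIM algorithm [3] finds a $(1-1/e-\epsilon)$-approximate set of $k$ seeds with probability at least $1-1/n$, in expected time $O(k(n+|E|)\log n/\epsilon^2)$.

Lu et al. [1] sandwich a two-product spread by changing one GAP, and obtain a data-dependent guarantee. They also identify a special case in which copying the seeds of one product to the other is optimal. Chen and Zhang [4] characterize submodularity in either seed set, and show that it holds only on a null set of GAPs. Banerjee, Chen and Lakshmanan [5] prove that greedy bundling gives a $(1-1/e-\epsilon)$-approximation to welfare in a related model with many products. There, all users share the same realized utilities, whereas Com-IC users decide independently. Schoenebeck and Tao [6] and Li et al. [7] prove hardness for nearly submodular threshold models using probabilistic AND gates. Our reduction also uses such gates.

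Cooperating epidemics have been studied through simulation [8], through message passing on locally tree-like networks [9], and rigorously on Galton–Watson trees [10]. These works use different dynamics. We know of no earlier optimal comparison with a single contagion for arbitrary networks and arbitrarily many products.

We use three classical ideas: sprinkling from percolation theory [11], the peeling algorithm for core numbers [12, 13], and series–parallel amplification [14].

## 3 Com-IC with Many Products

Let $I$ be a set of $m\ge2$ products containing $A$. As suggested in [1], a GAP table $\mathbf Q$ specifies the probability $q_{i|T}$ of adopting $i$ after adopting the set $T\subseteq I\setminus\{i\}$. We assume *complementarity*: $q_{i|T}$ is nondecreasing in $T$. Write $a=q_{A|\emptyset}$.

**Adoption.** Each node draws independent uniform thresholds $\alpha_i\in[0,1]$. When informed of a set $U$, it starts with $T=\emptyset$ and repeatedly adds any $i\in U\setminus T$ with $\alpha_i\le q_{i|T}$. Call the final set $\varphi(U)$. The maps $\varphi_v$ of different nodes $v$ are independent and identically distributed. They are monotone and satisfy $\varphi_v(U)\subseteq U$. Theorems 1 and 2 use only these properties, so they also allow correlations among a user's thresholds. We have

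$$\pi(i,U)=\Pr[i\in\varphi(U)],\qquad \rho(U)=\Pr[\varphi(U)=U].$$

Define $t_i$ and $s_i$ by (1) with $i$ in place of $A$. Thus $t=t_A$, $s=s_A$, and $a\le t\le s$.

**Diffusion.** A network is a directed graph with $n$ nodes. Each edge is *live* independently with its own probability, and a live edge carries all products. Seeds hold all of $I$. Every other node $v$ starts with nothing, and repeatedly updates its holding to $\varphi_v(U)$, where $U$ is the union of the holdings of its live in-neighbors. By monotonicity, the final state does not depend on the order of updates. For $m=2$ this is the possible world model of [1, §5.1], including reconsideration.

**Generic tables.** Call $\mathbf Q$ *tie-free* if $\pi(i,U)\ne\pi(j,U')$ whenever $i\in U$, $j\in U'$ and $i\ne j$. Call it *generic* if, in addition, all GAPs lie in $(0,1)$ and increase strictly with $T$.

Almost every complementary table is generic. Indeed, fix the order of the GAPs of each product. On the resulting region, $\pi(i,U)-\pi(j,U')$ is a polynomial. It is nonzero, because it equals $q_i-q_j$ on the tables $q_{i|T}\equiv q_i$, which lie in the closure of every such region.

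## 4 Formal Problem Statements

Let $\sigma(S)$ be the expected number of $A$-adopters when the seed set $S$ receives the whole bundle. Let $F_p(S)$ be the spread of a single product that informed nodes adopt with probability $p$. We call that process *$p$-percolation*. It is a triggering model, so $F_p$ is submodular. Seeding $A$ alone gives spread $F_a(S)$.

**Problem 1 (Best sandwich).** Given $\mathbf Q$, for which $p$ is $\sigma(S)=O(F_p(S))$, and for which $p$ is $\sigma(S)=\Omega(F_p(S))$, uniformly over networks and seed sets? In particular, what is the *gain*

$$\Gamma(\mathbf Q)=\sup_{\text{networks},\ S\neq\emptyset}\ \sigma(S)/F_a(S)\,?$$

**Problem 2 (BundleInfMax).** Fix $\mathbf Q$. Given a network and a budget $k$, maximize $\sigma(S)$ subject to $|S|\le k$.

By monotonicity, an upper bound on $\sigma(S)$ also covers every other way of distributing products among the nodes of $S$.

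## 5 Properties of Bundled Diffusion

### 5.1 The Optimal Sandwich

**Theorem 1.** *For every network and seed set, $\sigma(S)\ge F_t(S)$, and*

$$\sigma(S)\le\Big(\frac{1-s}{p-s}\Big)^{m-1}F_p(S)\qquad\text{for all }p\in(s,1].$$

*If $\mathbf Q$ is tie-free, there is a constant $c=c(\mathbf Q)$ such that*

$$F_t(S)\le\sigma(S)\le c\,F_s(S).$$

**Theorem 2.** *Fix $\mathbf Q$ and $p\in[0,1]$. If $p<s$, there are arbitrarily large networks with $\sigma(S)/F_p(S)\ge n/\operatorname{polylog}n$. If $p>t$, there are arbitrarily large networks with $F_p(S)/\sigma(S)\ge n/\operatorname{polylog}n$. These networks are acyclic, all their edges are live, and $|S|=1$.*

### 5.2 Peeling and Sprinkling

**Peeling.** Set $U_1=I$. At step $j$, choose $i_j\in U_j$ minimizing $\pi(i_j,U_j)$, record the minimum as $\beta_j$, and set $U_{j+1}=U_j\setminus\{i_j\}$. Stop at the step $r$ with $i_r=A$.

**Lemma 1.** $s=\max_{j\le r}\beta_j$.

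*Proof.* Each $U_j$ with $j\le r$ contains $A$, so $s\ge\beta_j$. Conversely, given $U\ni A$, let $j$ be the first step with $i_j\in U$. Then $U\subseteq U_j$, so $\min_{i\in U}\pi(i,U)\le\pi(i_j,U)\le\beta_j$. ∎

**Sprinkling.** Fix the live edges, a seed set $S$, and a target set $Z$ disjoint from $S$. A *route* is a walk on non-seed nodes that starts at an out-neighbor of $S$ and ends in $Z$. Give the nodes independent uniform labels in $[0,1]$, and call a node *$x$-open* if its label is at most $x$.

Let $f_x(S)$ be the probability that some route is $x$-open. Let $e_{x,y}(S)$ be the probability that some route consists of $x$-open nodes, then at most one arbitrary node, then $y$-open nodes. Either segment may be empty. If $S$ meets $Z$, set both probabilities to $1$.

**Lemma 2.** *If $x<y$, then both $e_{x,y}(S)$ and $e_{y,x}(S)$ are at most $\frac{1-x}{y-x}f_y(S)$.*

*Proof.* Assume $S\cap Z=\emptyset$. Let the *cluster* $C$ consist of the non-seeds reached from $S$ by $x$-percolation. Let $\partial C$ consist of the out-neighbors of $S\cup C$ outside $S\cup C$. Condition on $C$ and on the labels outside $C\cup\partial C$. The labels on $\partial C$ are then independent and uniform on $(x,1]$.

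Suppose there is a route as in the definition of $e_{x,y}$. After its last node in $C\cup\partial C$, all its nodes are $y$-open. Thus some $w\in C\cup\partial C$ has a possibly empty $y$-open continuation to $Z$ outside $C\cup\partial C$. The conditioning determines which nodes $w$ have this property. Whenever there are any, choose one. It is $y$-open with conditional probability at least $(y-x)/(1-x)$, and in that case a $y$-open route exists. This bounds $e_{x,y}$.

For $e_{y,x}$, reverse the edges among non-seeds and exchange the sets where routes start and end. ∎

*Proof of Theorem 1.* For the lower bound, let $U$ attain $t$. A node adopts all of $U$ if it is reached from $S$ by a live path whose non-seed nodes satisfy $\varphi(U)=U$. These nodes form a $t$-percolation.

For the upper bound, fix the live edges and $Z$. Let $h_j(S)$ be the probability that some node of $Z$ adopts $A$ when only the products in $U_j$ exist. We claim that for $j<r$, if $h_{j+1}\le c' f_p$ for all seed sets, then

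$$h_j(S)\le c'\,e_{\beta_j,p}(S)\quad\text{for all }S. \tag{2}$$

Declare $v$ open if $i_j\in\varphi_v(U_j)$. This is a $\beta_j$-percolation. Let $C$ be its cluster, and put $X=S\cup C\cup\partial C$. Every adopter of $i_j$ lies in $S\cup C$, so no node outside $X$ is ever informed of $i_j$.

Now delete product $i_j$, make all of $X$ seeds for $U_{j+1}$, and keep the same maps $\varphi_v$. By induction on the updates, every node outside $X$ adopts at least what it adopted before. Every node in $X$ holds $A$. Conditioning on $C$ reveals nothing about the maps outside $X$, so

$$h_j(S)\le\mathbb E\,h_{j+1}(X)\le c'\,\mathbb E f_p(X).$$

To bound the last expectation, generate $C$ from the uniform labels. The labels outside $X$ remain independent and uniform. Each node of $X$ is reached from $S$ through $\beta_j$-open nodes followed by at most one further node. Hence $\mathbb E f_p(X)\le e_{\beta_j,p}(S)$, proving (2).

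With products $U_r$, every non-seed adopter of $A$ satisfies $A\in\varphi(U_r)$. Therefore $h_r\le f_{\beta_r}$. Suppose $p\ge\beta_r$ and $p>\beta_j$ for all $j<r$. Applying (2) and Lemma 2 for $j=r-1,\dots,1$ gives

$$h_1(S)\le\prod_{j<r}\frac{1-\beta_j}{p-\beta_j}\cdot f_p(S). \tag{3}$$

For $p>s$, each factor is at most $(1-s)/(p-s)$ by Lemma 1.

If $\mathbf Q$ is tie-free, exactly one index $j$ has $\beta_j=s$. If $j=r$, use (3) with $p=s$. Otherwise choose $p'$ with $\max_{l>j}\beta_l<p'<s$. The same argument gives $h_{j+1}\le c'f_{p'}$. By (2) and the other half of Lemma 2,

$$h_j\le c'e_{s,p'}\le c'\,\frac{1-p'}{s-p'}\,f_s.$$

The remaining steps proceed with $p=s$.

Finally, sum over singleton targets $Z$ and average over the live edges. ∎

### 5.3 The Gain from a Bundle

Theorems 1 and 2 give a dichotomy for tie-free tables. If $s=a$, then $\Gamma(\mathbf Q)$ is finite. If $s>a$, the gain reaches $n/\operatorname{polylog}n$.

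**Example 1.** Take three products:

- $A$ has GAP $0.6$ alone and $0.9$ after any other adoption.
- $B$ has GAP $0.4$ without $D$ and $0.9$ with $D$.
- $D$ always has GAP $0.5$.

A fully informed user adopts them with probabilities $0.81$, $0.65$ and $0.5$. Peeling removes $D$, $B$, $A$ with values $0.5$, $0.4$, $0.6$. By (3), every network satisfies $F_{0.6}\le\sigma\le15F_{0.6}$. If the GAP of $D$ rises to $0.7$, then $s=0.7$ and the gain can be nearly $n$.

For two products the gain has a closed form.

**Theorem 3.** *Let $I=\{A,B\}$, $0<q_{A|\emptyset}<q_{A|B}$ and $q_{B|\emptyset}>0$. Put*

$$\kappa=\frac{q_{B|\emptyset}\,(1-q_{A|\emptyset})}{q_{A|\emptyset}\,(1-q_{B|A})}\in(0,\infty].$$

*Then $\Gamma(\mathbf Q)=1/(1-\kappa)$ if $\kappa<1$, and $\Gamma(\mathbf Q)=\infty$ otherwise.*

The formula does not contain $q_{A|B}$. A suitable network extracts as much from a very slight complement as from a perfect one.

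**Example 2.** Take the point estimates in [1, Table 6] for *Norwegian Wood* and *The Unbearable Lightness of Being*. With the former as $A$, we get $\kappa\approx0.435$. Adding the latter to its seeds therefore multiplies its spread by at most $1.77$ on any network. With the roles exchanged, $\kappa>1$ and the gain is unbounded.

The constant in (3) may grow exponentially with $m$. When every complement is weak, the true gain is sublinear.

**Theorem 4.** *Fix $0<\beta<a<1$ and let $\theta=\ln a/\ln\beta<1$. Every table with $q_{A|\emptyset}=a$ and $\pi(i,I)\le\beta$ for all $i\ne A$ has $\Gamma(\mathbf Q)=O(m^\theta\log m)$. Some such tables have $\Gamma(\mathbf Q)=\Omega(m^\theta)$.*

## 6 Approximation Algorithms

**Theorem 5.** *Fix a generic table $\mathbf Q$ on any number of products.*

1. *If $s=a$, running TIM on $F_a$ gives a $(1-1/e-\epsilon)/\Gamma(\mathbf Q)$-approximation for BundleInfMax with high probability, and $\Gamma(\mathbf Q)<\infty$.*
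2. *If $s>a$, BundleInfMax is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$, even on acyclic networks whose edges are all live.*

*Proof of part 1.* The gain is finite by Theorem 1. If $S$ is the returned set and $S^*$ is optimal for $\sigma$, then

$$\sigma(S)\ge F_a(S)\ge(1-1/e-\epsilon)F_a(S^*)\ge\frac{1-1/e-\epsilon}{\Gamma(\mathbf Q)}\,\sigma(S^*).\qquad∎$$

**Remarks.** The guarantee holds even if the chosen seeds receive only $A$. The tractable region has positive measure, since $s=a$ whenever all GAPs of the other products are below $a$. The objective need not be submodular there (Appendix B).

## 7 Conclusions & Future Work

The two numbers in (1) give the optimal single-product sandwich for any number of complements. For almost every table, comparing $s$ with $a$ decides both whether a bundle can have unbounded gain and whether its seeds are hard to choose.

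Several questions remain. Ties can make the upper bound fail at $p=s$, as the case $\kappa=1$ shows, and we have not determined how fast the ratio then grows with $n$. We also do not know the exact gain for three or more products. Finally, our optimality statements concern the family $F_p$, and other submodular bounds may be closer on particular networks.

## Appendix

## A Two Gadgets

All edges in our constructions are live. Write $X\Rightarrow Y$ for all edges from $X$ to $Y$. A set of nodes *holds* a product if one of its nodes does.

Fix constants $0<x<y<1$ and an error parameter $\eta\in(0,1/2)$. Let $R=\lceil\log_2(1/\eta)\rceil$. We define two gadgets *tuned to $(x,y)$*, each attached to an input set $X$.

**Chain.** There are $R$ disjoint strands $X\Rightarrow Y_1\Rightarrow\dots\Rightarrow Y_L$, with $N$ nodes in each layer. The output is the union of the last layers. Here $L=\lceil2R(1-x)^{-N}\rceil$, and $N$ is the least positive integer with $m^2L(1-y)^N\le1/2$.

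**Sieve.** There are $R$ stages in series, each consisting of $N$ disjoint paths with $L$ nodes. The input, or the set of last nodes of the previous stage, is joined by $\Rightarrow$ to the first nodes of a stage. The output is the set of last nodes of the final stage. An optional *side input* is joined by $\Rightarrow$ to the whole sieve. Here $N=\lceil2Ry^{-L}\rceil$, and $L\ge m$ is least with $N(L+1)^mx^{L-m}\le1/2$.

In each gadget, one of $N,L$ is $O(\log R)$ and the other is $R^{O(1)}$. Both gadgets therefore have $\operatorname{polylog}(1/\eta)$ nodes.

**Lemma 3.** *For a gadget containing no seeds, each statement below holds outside an event of probability $O(\eta)$. That event depends only on the gadget's own nodes, and not on its inputs.*

- **(C1)** *A chain is not crossed by $x$-percolation, and its output holds no product $i$ with $s_i<x$.*
- **(C2)** *If $\min_{i\in K}\pi(i,K)\ge y$ and the input of a chain holds $K$, then so does its output.*
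- **(S1)** *A sieve is crossed by $y$-percolation and is not crossed by $x$-percolation.*
- **(S2)** *If the side input of a sieve holds nothing, its output holds no product $i$ with $t_i\le x$.*

*Proof.* (C1) A strand is crossed with probability $(1-(1-x)^N)^L\le e^{-2R}$, and $Re^{-2R}\le\eta$. For the second assertion, monotonicity lets us assume that the input holds $I$. Apply (3) to product $i$, with $p=x$ and the output as $Z$.

(C2) For a layer $Y$, the set $\bigcup_{v\in Y}\varphi_v(K)$ differs from $K$ with probability at most $m(1-y)^N$. Each strand therefore carries $K$ with probability at least $1/2$. All strands fail with probability at most $2^{-R}$.

(S1) A stage blocks $y$-percolation with probability $(1-y^L)^N\le e^{-2R}$. It passes $x$-percolation with probability at most $Nx^L\le1/2$. The stages are independent.

(S2) Give a stage the input $I$. Holdings decrease along each of its paths, so a path that delivers $i$ has at most $m-1$ strict decreases. There are at most $(L+1)^m$ choices for their positions. Every other step preserves a set containing $i$, which has conditional probability at most $t_i\le x$. The stage thus delivers $i$ with probability at most $N(L+1)^mx^{L-m}\le1/2$. All $R$ stages must do so. ∎

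## B Proofs for Results in Section 5

*Proof of Theorem 2.* Use a single seed as the input of a gadget, and join its output by $\Rightarrow$ to $M$ new leaves. Take $\eta=1/M$, so that $n=M+\operatorname{polylog}M$.

If $p<s$, use a chain with $p<x<y<s$. Apply (C2) to a set $K\ni A$ attaining $s$. This gives $\sigma(S)\ge(1-O(\eta))sM$, while (C1) gives $F_p(S)\le\operatorname{polylog}M$.

If $p>t$, use a sieve without side input, with $t<x<y<p$. Then (S1) gives $F_p(S)\ge(1-O(\eta))pM$, while (S2) gives $\sigma(S)\le\operatorname{polylog}M$. ∎

*Proof of Theorem 3.* Write $b=q_{B|\emptyset}$ and $b'=q_{B|A}$. Call a node *ready* if $\alpha_A\le a$. Directly from the thresholds,

$$\beta:=\pi(B,I)=b+a(b'-b),\qquad d:=\Pr[\varphi(I)=\{A\}]=a(1-b'),$$

and $\pi(A,I)=a+b(q_{A|B}-a)>a$. Also $a-\beta=d-b(1-a)$. If $\kappa>1$, then $\beta>a$, so $s>a$ and Theorem 2 applies. Assume from now on that $\kappa\le1$. Then $d>0$ and $a-\beta=d(1-\kappa)$.

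**Upper bound.** Let $\kappa<1$, and fix the live edges and a non-seed target. Condition on the cluster $C$ of the nodes with $B\in\varphi(I)$. Mark the nodes of $\partial C$ with $\varphi(I)=\{A\}$. Marks are independent with probability $d/(1-\beta)$, and unmarked boundary nodes adopt nothing. The nodes outside $S\cup C\cup\partial C$ never hear of $B$. So the target adopts $A$ only if some route uses just nodes of $C$, marked boundary nodes and ready outside nodes.

Conditioned on its $\beta$-cluster, $a$-percolation has the same description, with marking probability

$$\frac{a-\beta}{1-\beta}=(1-\kappa)\frac d{1-\beta}.$$

We obtain it by keeping each mark independently with probability $1-\kappa$. If a route exists, then one exists with at most one boundary node, since its last node in $C\cup\partial C$ can be reached through $C$. That route survives with probability at least $1-\kappa$. Hence $F_a\ge(1-\kappa)\sigma$.

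**Lower bound.** Take a seed $z$ and nodes $w_1,\dots,w_\ell$. Give each $w_j$ a sieve with input $\{z\}$ and side input $\{w_j\}$, tuned to $a<x<y<\pi(A,I)$. Let $W_j$ consist of $w_j$ and the output of its sieve. Add the edges $z\to w_1$ and $W_j\Rightarrow\{w_{j+1}\}$, and join $W_\ell$ to $M$ leaves.

By (S1), except with probability $O(\ell\eta)$, every sieve is crossed by nodes with $A\in\varphi(I)$ and none is crossed by ready nodes. Condition on this event, which is independent of the maps at the nodes $w_j$.

When $A$ spreads alone, $W_j$ holds $A$ only if $w_j$ does. So $W_\ell$ holds $A$ with probability $a^\ell$.

With the bundle, $W_j$ holds both products whenever $w_j$ holds $B$. Thus $W_\ell$ holds $A$ if the first $j$ nodes have $B\in\varphi(I)$, the next has $\varphi(I)=\{A\}$, and the rest are ready. These events are disjoint for $0\le j<\ell$, and have probabilities $\beta^jd\,a^{\ell-1-j}$.

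An informed leaf adopts $A$ with probability $a$ in the first process and at least $a$ in the second. Letting $M\to\infty$ and then $\eta\to0$ gives

$$\Gamma(\mathbf Q)\ge\frac da\sum_{j<\ell}(\beta/a)^j.$$

As $\ell\to\infty$, this tends to $1/(1-\kappa)$ if $\kappa<1$, and diverges if $\kappa=1$. ∎

**Failure of submodularity.** Suppose $\kappa<1$ and $q_{A|B}<1$, so that $t=s=a$. Take $\ell=1$ above, and replace the edge $z\to w_1$ by $z'\to w_1$ for a new node $z'$. By (S2), seeding $z$ alone yields $O(\eta M)$ expected leaf adoptions of $A$. Seeding $z'$ leaves $w_1$ holding only $B$ with probability $b(1-q_{A|B})>0$. On that event no leaf adopts $A$, but adding $z$ yields $\Omega(M)$ expected adoptions. Hence $\sigma(\{z,z'\})>\sigma(\{z\})+\sigma(\{z'\})$ for small $\eta$ and large $M$.

*Proof of Theorem 4.* We use the following inequality [15, Theorem 2.38]. If $g_x$ is the probability of an increasing event on finitely many independent bits of bias $x$, then $g_{x^\gamma}\le g_x^\gamma$ for $\gamma\ge1$.

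Fix the live edges and a non-seed target $v$. Identify the $a$-open nodes with those having $\alpha_A\le a$. Let $C$ be the set of nodes that reach $v$ by an $a$-open walk of non-seeds. Let $Y$ consist of $v$, $C$ and the non-seed in-neighbors of $C$. Condition on $C$, which leaves the nodes outside $Y$ unexamined. Let $g_x$ be the probability that $S$ reaches $Y$ by a walk whose interior nodes are $x$-open and outside $S\cup Y$.

If $v$ adopts $A$, then either $S$ has an edge into $Y$, or some node of $Y$ is informed of a product other than $A$. Indeed, otherwise the nodes of $Y\setminus C$ adopt nothing, and nothing enters $C$. A union bound over products shows that $v$ adopts $A$ with conditional probability at most $\min\{1,mg_\beta\}$.

Choose $x\in(\beta,a)$ and write $\beta=x^\gamma$. Then

$$\min\{1,mg_\beta\}\le(mg_\beta)^{1/\gamma}\le m^{1/\gamma}g_x,
\qquad
\mathbb E\,g_x\le e_{x,a}(S)\le\frac{1-x}{a-x}f_a(S),$$

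where the last step is Lemma 2. For large $m$, take $x=a^{1+1/\ln m}$. Then $m^{1/\gamma}=e^\theta m^\theta$ and $1/(a-x)=O(\log m)$. Summing over $v$ and averaging proves the upper bound. Bounded $m$ is covered by (3).

For the lower bound, let every GAP of every complement equal $\beta$, and let $q_{A|T}=1$ for $T\ne\emptyset$. Follow the seed by a path of $\ell=\lfloor\ln(m-1)/\ln(1/\beta)\rfloor$ nodes, and attach many leaves to its end. Some complement crosses the path, carrying $A$ with it, with probability $1-(1-\beta^\ell)^{m-1}\ge1-1/e$. Alone, $A$ crosses with probability $a^\ell=O(m^{-\theta})$. ∎

## C Proofs for Results in Section 6

*Proof of Theorem 5, part 2.* We reduce from Set Cover with elements $1,\dots,h$, with $g$ sets, and with budget $k\le g$. Assume that every element belongs to some set. Create a node for each set, and let $X_{e,0}$ consist of the nodes whose sets contain $e$.

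We append $J$ identical *columns*. Column $j$ receives edges only from the outputs of column $j-1$, or from the set nodes when $j=1$. Each element $e$ has a *lane*, which consists of gadgets in every column and has output $X_{e,j}$ in column $j$. Lanes are disjoint. Outside an event of probability $O(n\eta)$, the construction will satisfy:

- **(H1)** If the seeds are the set nodes of a cover, every column contains an $A$-adopter.
- **(H2)** If, for some $e$, neither $X_{e,0}$ nor lane $e$ contains a seed, then no output of a seed-free column holds $A$.

Let $s^*=\max_i s_i$. There are two constructions.

**Case 1: $s<s^*$.** Let $K$ attain $s^*$, so that $A\notin K$. Let $U\ni A$ attain $t$, and put

$$t^+=\Pr[U\setminus K\subseteq\varphi(U\cup K)].$$

We first show that $t^+>t$. The event defining $t^+$ contains the event $\varphi(U)=U$. Pick $i\in K$. By genericity, the difference of the two events contains an event of positive probability:

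- If $i\in U$, let $\alpha_i$ exceed all GAPs of $i$, and let $\alpha_l\le q_{l|\emptyset}$ for all $l\ne i$.
- If $i\notin U$, put $T=U\setminus\{A\}$. Let $q_{A|T}<\alpha_A\le q_{A|T\cup\{i\}}$, and let $\alpha_l\le q_{l|\emptyset}$ for all $l\ne A$.

In column $j$, lane $e$ is a chain with input $X_{e,j-1}$ and output $X_{e,j}$, tuned to $s<x<y<s^*$. The column also contains $h$ sieves in series, tuned to a pair strictly between $t$ and $t^+$, with side inputs $X_{1,j},\dots,X_{h,j}$. The first sieve has input $X_{0,j-1}$, and the last has output $X_{0,j}$. Here $X_{0,0}$ consists of all set nodes. The outputs of the column are $X_{0,j},\dots,X_{h,j}$.

When a cover is seeded, all lane outputs hold $K$ by (C2). By (S1), every sieve is crossed by nodes with $U\setminus K\subseteq\varphi(U\cup K)$. These nodes carry $U\setminus K$, which contains $A$. This proves (H1).

Under the hypothesis of (H2), lane $e$ holds nothing. In a seed-free column, no lane output holds $A$, by (C1). The sieve with side input $X_{e,j}$ outputs no $A$, by (S2). The later sieves of that column are never informed of $A$. This proves (H2).

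**Case 2: $s=s^*$.** Let $K\ni A$ attain $s$. Since $s>a$, we have $|K|\ge2$. We need two strict inequalities:

$$\max_i t_i<s<s':=\min_{i\ne l\in K}\Pr[\varphi(K)\cap\{i,l\}\ne\emptyset]. \tag{4}$$

By genericity, $\Pr[\varphi(U)=\{l\}]>0$ for all $l\in U$. This gives $s<s'$. It also gives $\rho(U)<\min_{l\in U}\pi(l,U)\le s$ when $|U|\ge2$. For singletons, $\rho(\{l\})=\pi(l,\{l\})\le s=\pi(i,K)$ for some $i\in K$. Equality is excluded by tie-freeness if $l\ne i$, and by the strict increase of the GAPs if $l=i$. This proves (4).

A *gate* has an input $X$ and a control $W$. Start with a chain on $X$, tuned to $s<x<y<s'$. Give each layer $Y$ its own sieve, with input $W$ and side input $Y$, tuned to a pair strictly between $\max_i t_i$ and $s$. The output of this sieve joins $Y$ in feeding the next layer, or in forming the output of the gate.

**Claim.** *Consider a seed-free gate. Outside an event of probability $O(\eta)$ times its size, the output holds $K$ if both $X$ and $W$ hold $K$, and holds nothing if either of them holds nothing.*

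*Proof of the claim.* Suppose both hold $K$. For a layer $Y$, the set $\bigcup_{v\in Y}\varphi_v(K)$ misses two or more products of $K$ with probability at most $m^2(1-y)^N$. So, except with probability $2^{-R}$, some strand has no such layer.

If a layer holds $K\setminus\{i\}$, its sieve restores $i$. Indeed, by (S1) the sieve is crossed by nodes with $i\in\varphi(K)$. They receive $K\setminus\{i\}$ from the layer, and they relay $i$ from $W$. By induction, the strand carries $K$ to the output.

If $W$ holds nothing, each sieve holds only products that its layer already holds. The gate then acts as a plain chain, and (C1) applies to every product because $s^*<x$.

If $X$ holds nothing, the first layers hold nothing. By (S2), neither do the outputs of their sieves. Induction over the layers completes the proof of the claim. ∎

In column $j$, lane $e$ consists of $h$ gates in series, with controls $X_{1,j-1},\dots,X_{h,j-1}$. The first gate has input $X_{e,j-1}$, and the last has output $X_{e,j}$. The outputs of the column are $X_{1,j},\dots,X_{h,j}$.

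The claim gives (H1). Under the hypothesis of (H2), it shows inductively that $X_{e,j}$ holds nothing for every $j$. In a seed-free column, every lane then passes through a gate whose control holds nothing. All outputs of that column hold nothing, proving (H2).

**The gap.** In both cases a column has $w\le h^2\operatorname{polylog}(1/\eta)$ nodes. Take $J=(g+h)^\tau$ for a large constant $\tau$, and $\eta=J^{-5}$. The tuning constants can be chosen rational, so the construction takes polynomial time. For large instances, $n=g+Jw\le J^2$.

If a cover of size at most $k$ exists, (H1) gives spread at least $J/2$.

Conversely, take any $S$ with $|S|\le k$. Keep its set nodes, replace each seed in lane $e$ by a set containing $e$, and discard the other seeds. If the result is not a cover, the hypothesis of (H2) holds. A column after the first then contains an $A$-adopter only if it or its predecessor contains a seed. Hence

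$$\sigma(S)\le g+(2k+1)w+O(n^2\eta)\le J^{3/\tau}\operatorname{polylog}J.$$

Since $n\le J^{1+2/\tau}\operatorname{polylog}J$, the ratio between $J/2$ and this bound exceeds $n^{1-\epsilon}$ when $\tau$ is large enough. An $n^{1-\epsilon}$-approximate seed set therefore yields a cover of size at most $k$ whenever one exists. ∎
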